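# A short proof of the robustness properties of adaptively truncated maximum likelihood regression

Claude

*Autonomous unpublished manuscript*

**Running title.** Truncated regression by convexity.

**Key words.** Adaptive cut-off, influence function, breakdown point, log-concave errors, convexity.

**AMS classification.** Primary 62J05; secondary 62F35.

## Abstract

The adaptively truncated maximum likelihood (ATML) regression estimator of Marazzi and Yohai uses a robust initial fit to discard outliers and maximizes a corrected likelihood of the remaining data. We give short, self-contained proofs of its two principal properties, for positive log-concave error densities. First, if the carriers are not concentrated on a proper subspace, its breakdown point is at least that of the initial estimator. Second, its influence function at the model is that of maximum likelihood. For the second result we assume a continuously differentiable error density, a finite nonsingular information matrix, an initial estimator with error $O(\varepsilon)$ under a point contamination of mass $\varepsilon$, and the usual quadratic expansion of the expected log-likelihood. The last two conditions are implicit in the original derivation, and the last one is necessary for maximum likelihood itself to have the stated influence function. The first proof rests on one inequality between norms. The second uses convexity and never differentiates the cut-off.

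## 1 Introduction

Costs and durations are commonly described by regression models with skewed errors. Their expected values depend on the error scale as well as on the coefficients, so both should be estimated efficiently and protected against outliers.

For symmetric errors, Gervini and Yohai (2002) reconciled these aims by means of least squares with a data-dependent rejection threshold, which escapes to infinity at the model. Marazzi and Yohai (2004) carried the idea over to asymmetric location-scale models, obtaining the ATML-estimator. Locatelli et al. (2011) treated censored responses, and Agostinelli et al. (2017) proved the asymptotic efficiency of a one-step version for generalized log-gamma errors.

The main result of Marazzi and Yohai is that the ATML-estimator has the influence function of maximum likelihood (their Theorem 3) while keeping the initial breakdown point (their Theorem 1). For the influence function, they differentiate the estimating equations. This brings in the influence functions of the initial estimator, of the cut-off, and of two normalizing constants. As the cut-off is infinite at the model, they work at a truncated error distribution with a slightly lowered cut-off and then take two limits, whose interchange with the derivative is left implicit. For the breakdown point, they argue by contradiction along subsequences, with separate cases for a positive and a vanishing limiting scale.

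In this paper we prove both statements directly, under the conditions summarized in the abstract and detailed in Section 4. For the influence function, we expand the objective function at the model itself. The truncated score has mean zero for *every* cut-off, so the rate at which the cut-off moves is irrelevant. The remainder is nonnegative, so truncation can only decrease it, and Fatou's lemma shows that nothing is lost in the limit. No auxiliary model or auxiliary influence function is needed. For the breakdown point, a single lower bound on the objective function controls the coefficients and keeps the scale away from both zero and infinity.

Several ingredients are borrowed. The parametrization that makes the likelihood log-concave is due to Olsen (1978), Burridge (1981) and Pratt (1981). Locating a minimizer from the pointwise limit of rescaled convex functions is the method described by Hjort and Pollard (1993). The comparison with the objective function at the initial estimate, and the bound (5) below, come from Marazzi and Yohai; the bound is proved again here.

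Sections 2 and 3 recall the model and the estimators. Section 4 states the results, and Section 5 examines the assumptions in examples. All proofs are in the Appendix.

## 2 Models and notations

Under the model distribution $H_0$,

$$y=\mathbf x^T\boldsymbol\theta_0+\sigma_0e,$$

where $\mathbf x\in R^p$ has distribution $G$ and first component 1. The error $e$ is independent of $\mathbf x$ and has density $f_0=\exp(-\rho)$, with $\rho:R\to R$ convex. The scores are

$$s_1(z)=\rho'(z),\qquad s_2(z)=zs_1(z).$$

By convexity, they and their derivatives exist almost everywhere. The cdf of $\rho(e)$ is written $F_0^+$, and $|\cdot|$ is the Euclidean norm.

Fix a number $\eta>\min\rho$. For $\eta\le t\le\infty$, the set $\{\rho<t\}$ is an interval $(l,u)=(l(t),u(t))$, and we put

$$\beta(t)=E[s_2(e)\mid l<e<u].$$

## 3 Definition of the estimators

We use the functional definitions of Marazzi and Yohai (2004, Section 4.1). Let $(\mathbf T^{(0)},S^{(0)})$ be the value of an initial estimator at a distribution $H$. Set

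$$r=(y-\mathbf x^T\mathbf T^{(0)})/S^{(0)},\qquad Z=\rho(r),$$

and let $F_H^+$ be the cdf of $Z$ under $H$. The *adaptive cut-off* $t$ is given by

$$\alpha=\min\Big[\inf_{z\ge\eta}F_H^+(z)/F_0^+(z),\,1\Big],\qquad t=\max(t^*,\eta).$$

Here $t^*$ is any point between $\underline t=\inf\{z:F_H^+(z)\ge\alpha\}$ and $\bar t=\sup\{z:F_H^+(z)\le\alpha\}$, and may be infinite. With $w=I(Z<t)$ and $\beta=\beta(t)$, the *ATML-estimator* $(\mathbf T(H),S(H))$ is any minimizer of

$$L(H,\boldsymbol\theta,\sigma)=\frac1\alpha E_H\Big[w\,\rho\Big(\frac{y-\mathbf x^T\boldsymbol\theta}{\sigma}\Big)\Big]+\beta\ln\sigma. \tag{1}$$

The choice $t=\eta$, $\alpha=F_H^+(\eta)$ gives the non-adaptive *TML-estimator*. The choice $w=\alpha=\beta=1$ gives the maximum likelihood estimator.

## 4 Robustness properties

**4.1 Breakdown point.** For $0\le\varepsilon<1$, let $\mathcal H_\varepsilon$ be the set of all mixtures $(1-\varepsilon)H_0+\varepsilon H^*$, with $H^*$ arbitrary.

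**Theorem 1.** *Assume that $P(\mathbf x^T\boldsymbol\theta\ne0)>0$ for all $\boldsymbol\theta\ne\mathbf 0$. Suppose that the initial estimator stays in a compact subset of $R^p\times(0,\infty)$ as $H$ ranges over $\mathcal H_\varepsilon$. Then the ATML- and TML-estimators exist on $\mathcal H_\varepsilon$ and also stay in such a set. Their breakdown points are therefore at least that of the initial estimator.*

*Remark 1.* The original statement also asks that $F_0^+$ have a finite mean. By Lemma 1 below, this is automatic.

**4.2 Influence function.** Fix $(\mathbf x_0,y_0)$, let $\Delta$ be the point mass there, and put

$$H_\varepsilon=(1-\varepsilon)H_0+\varepsilon\Delta,\qquad z_0=(y_0-\mathbf x_0^T\boldsymbol\theta_0)/\sigma_0.$$

The influence function of an estimator is its right derivative along $H_\varepsilon$ at $\varepsilon=0$. We use three assumptions.

**A1.** The density $f_0$ is continuously differentiable, $E|\mathbf x|^2<\infty$, and the following matrix is finite and nonsingular:

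$$J=\begin{pmatrix}E[s_1'(e)]\,E[\mathbf x\mathbf x^T]&E[es_1'(e)]\,E[\mathbf x]\\ E[s_2'(e)]\,E[\mathbf x^T]&E[es_2'(e)]\end{pmatrix}.$$

**A2.** The initial estimator equals $(\boldsymbol\theta_0,\sigma_0)$ at $H_0$ and $(\boldsymbol\theta_0,\sigma_0)+O(\varepsilon)$ at $H_\varepsilon$.

**A3.** As $\mathbf d=(\boldsymbol\theta-\boldsymbol\theta_0,\sigma-\sigma_0)/\sigma_0\to\mathbf 0$, the Kullback–Leibler divergence

$$K=E_{H_0}\big[\rho((y-\mathbf x^T\boldsymbol\theta)/\sigma)-\rho(e)\big]+\ln(\sigma/\sigma_0)$$

satisfies $K=\frac12\mathbf d^TJ\mathbf d+o(|\mathbf d|^2)$.

**Theorem 2.** *Under A1–A3, the ATML-estimator and the maximum likelihood estimator have the same influence function at $H_0$. Its value at $(\mathbf x_0,y_0)$ is*

$$\sigma_0J^{-1}\mathbf q(\mathbf x_0,z_0),\qquad \mathbf q(\mathbf x,z)=\begin{pmatrix}s_1(z)\,\mathbf x\\ s_2(z)-1\end{pmatrix}. \tag{2}$$

*Remark 2.* This is Theorem 3 of Marazzi and Yohai, whose matrix $M$ is $\sigma_0J^{-1}$. Their hypothesis that $F_0^+$ have a positive density is not needed. A1 consists of their smoothness hypothesis and what is required to write down (2). A2 holds whenever the initial estimator is Fisher consistent and has an influence function, and their proof uses both properties. A3 takes the place of their differentiation under the expectation. It involves neither the truncation nor the initial estimator, and it is the standard condition (4.1) of Hjort and Pollard (1993).

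Section 5 shows that A3 cannot be deleted. The next result, which is not used in proving the theorems, shows that it excludes no model in which the conclusion of Theorem 2 holds at all points.

**Proposition 1.** *Assume A1. If the maximum likelihood estimator has influence function (2) at every $(\mathbf x_0,y_0)$, then A3 holds.*

## 5 Examples

Take $(\boldsymbol\theta_0,\sigma_0)=(\mathbf 0,1)$ and let $E[\mathbf x\mathbf x^T]$ be finite and nonsingular. Suppose that $s_1$ has a continuous positive derivative, and that

$$(|\mathbf x|^2+y^2)\,s_1'((y-\mathbf x^T\boldsymbol\theta)/\sigma)$$

has an $H_0$-integrable bound valid for all $(\boldsymbol\theta,\sigma)$ near $(\mathbf 0,1)$. Then A1 follows from (11) below, and A3 follows from Taylor's formula and dominated convergence. For Gaussian and logistic errors $s_1'$ is bounded, so nothing more is required of $G$. For Log-Weibull errors $s_1'(z)=\exp(z)$, and it suffices that $E\exp(\delta|\mathbf x|)<\infty$ for some $\delta>0$.

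Now keep Log-Weibull errors but let $\mathbf x=(1,X)^T$, where $X$ has Student's distribution with 3 degrees of freedom. A1 still holds. Take an initial estimator that satisfies A2 and whose slope remains zero at $H_\varepsilon$; the constant $(\mathbf 0,1)$ is the simplest. Then $w$ depends on $y$ alone. Since $E\exp(aX)=\infty$ for all $a\ne0$, the function (1) is infinite at every nonzero slope. The ATML slope, like the maximum likelihood slope, thus has influence function zero, whereas (2) gives $s_1(y_0)X_0/3$. Hence some condition linking $G$ to $f_0$ is indispensable.

## Appendix

**Lemma 1.**

*(a) There are $c,C>0$ such that $\rho(z)\ge c|z|-C$. Moreover, $E|\rho(e)|<\infty$.*

*(b) There is $\beta_0>0$ such that $\beta_0\le\beta(t)\le1$ for $\eta\le t\le\infty$, and $\beta(t)\to\beta(\infty)=1$ as $t\to\infty$. For all these $t$,*

$$\int_l^us_1f_0\,dz=\int_l^u[s_2-\beta(t)]f_0\,dz=0. \tag{3}$$

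*(c) For $H\in\mathcal H_\varepsilon$, with either the adaptive or the fixed cut-off, $\alpha F_0^+\le F_H^+$ on $[\eta,\infty)$ and*

$$0<P_H(Z<t)\le\alpha\le P_H(Z\le t). \tag{4}$$

*Proof.* (a) As $\exp(-\rho)$ is integrable, $\rho$ has a supporting line of positive slope and one of negative slope. This gives the bound. Then $|\rho|\exp(-\rho/2)$ is bounded and $\exp(-\rho/2)$ is integrable, so the mean is finite.

(b) We have $s_1f_0=-f_0'$, and $f_0-\exp(-t)$ vanishes at $l$ and $u$. With the definition of $\beta(t)$, this gives (3). Integration by parts, justified by (a) when $t=\infty$, gives

$$\beta(t)\int_l^uf_0\,dz=\int_l^u[f_0-\exp(-t)]\,dz.$$

The right side is positive, is at most $\int_l^uf_0\,dz\le1$, and increases to 1 with $t$. Take for $\beta_0$ its value at $\eta$.

(c) The first inequality in (4) holds because $f_0>0$. For $z\ge\eta$ we have $F_H^+(\eta)\le F_H^+(z)/F_0^+(z)$, which settles the fixed case. In the adaptive case it shows that $F_H^+(\eta)\le\alpha$. Hence $\eta\le\bar t$ and $\underline t\le t\le\bar t$, which gives (4). The remaining assertion follows from the definition of $\alpha$. ∎

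**Proof of Theorem 1.** All constants are positive and independent of $H\in\mathcal H_\varepsilon$. By Lemma 1(c), $P_H(z<Z<t)\le\alpha[1-F_0^+(z)]$ for $z\ge\eta$. Integrating over $z\ge\eta$ and using $E_Hw\le\alpha$, we get

$$L(H,\mathbf T^{(0)},S^{(0)})\le|\eta|+E|\rho(e)-\eta|+|\ln S^{(0)}|\le C_1. \tag{5}$$

Choose $A$ such that $E[\mathbf x\mathbf x^TI(|\mathbf x|\le A)]$ is nonsingular. This is possible because the kernels of these matrices decrease to $\{\mathbf 0\}$ as $A\to\infty$. Then

$$N(\mathbf b,s)=E_G\Big[I(|\mathbf x|\le A)\int_{l(\eta)}^{u(\eta)}|sz-\mathbf x^T\mathbf b|\,dz\Big]$$

is a norm on $R^{p+1}$. Under $H_0$, the conditional density of $r$ given $\mathbf x$ is $S^{(0)}f_0(\mathbf x^T\mathbf T^{(0)}+S^{(0)}z)$. By compactness, it is at least some $\kappa$ when $|\mathbf x|\le A$ and $\rho(z)<\eta$, and there $w=1$. Since all norms on $R^{p+1}$ are equivalent,

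$$E_H\big[w\,|y-\mathbf x^T\boldsymbol\theta|\big]\ge(1-\varepsilon)\kappa\,N(\boldsymbol\theta-\mathbf T^{(0)},S^{(0)})\ge c_1\big(1+|\boldsymbol\theta-\mathbf T^{(0)}|\big).$$

Lemma 1(a) and $E_Hw\le\alpha\le1$ now give

$$L(H,\boldsymbol\theta,\sigma)\ge cc_1\big(1+|\boldsymbol\theta-\mathbf T^{(0)}|\big)/\sigma-C+\beta\ln\sigma.$$

Dividing by $\beta\in[\beta_0,1]$, we see that $L(H,\boldsymbol\theta,\sigma)\le C_1$ implies

$$cc_1\big(1+|\boldsymbol\theta-\mathbf T^{(0)}|\big)/\sigma+\ln\sigma\le(C+C_1)/\beta_0. \tag{6}$$

The function $cc_1/\sigma+\ln\sigma$ tends to infinity at both ends of $(0,\infty)$. So (6) confines first $\sigma$ and then $\boldsymbol\theta$ to compact sets independent of $H$. The set $\{L\le C_1\}$ is nonempty by (5), and $L$ is lower semicontinuous by Fatou's lemma. Thus minimizers exist, and all of them satisfy (6). ∎

**Lemma 2.** *Under A1 and A3, the function $\gamma(z)=(1+|z|)^2(1+|s_1(z)|)f_0(z)$ is bounded and tends to 0 as $|z|\to\infty$.*

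*Proof.* Let $V=\rho((1-\delta)e)-\rho(e)-\ln(1-\delta)$. As $\exp(-V)$ is a likelihood ratio, A3 gives

$$E[V+\exp(-V)-1]=EV=O(\delta^2).$$

The integrand is nonnegative and $V/\delta\to1-s_2(e)$ as $\delta\to0$. Fatou's lemma therefore gives $Es_2(e)^2<\infty$. For large $z$, the function $z^2s_1(z)$ is positive and increasing, so

$$z^2s_1(z)f_0(z)=z^2s_1(z)\int_z^\infty s_1f_0\le\int_z^\infty s_2^2f_0\to0.$$

The left tail is treated in the same way. Finally, $z^2f_0(z)\to0$ by Lemma 1(a), and $\gamma$ is continuous. ∎

**Proof of Theorem 2.** Replacing $y$ by $(y-\mathbf x^T\boldsymbol\theta_0)/\sigma_0$ and transforming the estimators accordingly, we may take $(\boldsymbol\theta_0,\sigma_0)=(\mathbf 0,1)$. Write $E_0$ for $E_{H_0}$. The quantities $\mathbf T^{(0)},S^{(0)},r,\alpha,t,l,u,\beta,w$ refer to $H_\varepsilon$, and limits are taken as $\varepsilon\downarrow0$.

Put $\boldsymbol\xi=(\mathbf x,y)$ and use the parameter $\mathbf v=(\boldsymbol\theta/\sigma,\,1-1/\sigma)=\mathbf d/\sigma$. Then $(y-\mathbf x^T\boldsymbol\theta)/\sigma=y-\mathbf v^T\boldsymbol\xi$. The function

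$$D_\beta(\mathbf v)=\rho(y-\mathbf v^T\boldsymbol\xi)-\rho(y)-\beta\ln(1-v_{p+1})$$

is convex on $\{v_{p+1}<1\}$. We split it as

$$D_\beta(\mathbf v)=-\mathbf v^T\mathbf q_\beta+R_\beta(\mathbf v),\qquad \mathbf q_\beta=(s_1(y)\mathbf x,\ s_2(y)-\beta), \tag{7}$$

where

$$R_\beta(\mathbf v)=\big[\rho(y-\mathbf v^T\boldsymbol\xi)-\rho(y)+s_1(y)\mathbf v^T\boldsymbol\xi\big]+\beta\big[-\ln(1-v_{p+1})-v_{p+1}\big].$$

Both brackets are nonnegative by convexity, and $0<\beta\le1$. Hence

$$0\le wR_\beta\le R_1. \tag{8}$$

*Step 1: the cut-off tends to infinity.* By A2, $r\to y$ pointwise. As $\rho(e)$ has no atoms in $[\eta,\infty)$, we get $F_{H_\varepsilon}^+\to F_0^+$ on that interval. The convergence is uniform, because these are distribution functions and the limit is continuous there. Hence $\alpha\to1$. By (4), $F_0^+(t)\to1$, so $t\to\infty$ and $\beta\to1$.

In particular, $w$ is eventually 1 at each fixed point, including $(\mathbf x_0,y_0)$. For small $\varepsilon$ we thus have $P_{H_\varepsilon}(Z=t)=0$, and (4) gives $\alpha=E_{H_\varepsilon}w$. Therefore

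$$\alpha\,[L(H_\varepsilon,\boldsymbol\theta,\sigma)-L(H_\varepsilon,\mathbf 0,1)]=E_{H_\varepsilon}[wD_\beta(\mathbf v)]. \tag{9}$$

*Step 2: the linear term.* We show that

$$E_0[w\mathbf q_\beta]=o(\varepsilon). \tag{10}$$

By (3), the left side is zero when $t=\infty$, so we need only consider those $\varepsilon$ for which $t<\infty$. Given $\mathbf x$, we have $w=1$ exactly when $y$ lies between $l_{\mathbf x}=\mathbf x^T\mathbf T^{(0)}+S^{(0)}l$ and $u_{\mathbf x}=\mathbf x^T\mathbf T^{(0)}+S^{(0)}u$. By (3), only the displacements of the endpoints contribute:

$$E_0[w\mathbf q_\beta\mid\mathbf x]=\int_u^{u_{\mathbf x}}\mathbf q_\beta f_0\,dy-\int_l^{l_{\mathbf x}}\mathbf q_\beta f_0\,dy.$$

By A2 there is a constant $B$ such that, for any $y$ between $u$ and $u_{\mathbf x}$,

$$|u_{\mathbf x}-u|\le B\varepsilon(|\mathbf x|+|u|)\le B\varepsilon(|\mathbf x|+|y|+|u_{\mathbf x}-u|).$$

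So $|u_{\mathbf x}-u|\le2B\varepsilon(|\mathbf x|+|y|)$ once $B\varepsilon\le1/2$. Also $|\mathbf q_\beta|\le(1+|s_1(y)|)(1+|\mathbf x|+|y|)$. The mean value theorem, applied to $|\mathbf q_\beta|f_0$, then yields a point $y^*$ between $u$ and $u_{\mathbf x}$ with

$$\frac1\varepsilon\Big|\int_u^{u_{\mathbf x}}\mathbf q_\beta f_0\,dy\Big|\le2B(1+|\mathbf x|)^2\gamma(y^*).$$

For fixed $\mathbf x$, Step 1 gives $y^*\to\infty$. The lower endpoint is treated in the same way. Since $E|\mathbf x|^2<\infty$, Lemma 2 and dominated convergence give (10).

*Step 3: the remainder.* Fix $\mathbf h\in R^{p+1}$. By Step 1 and Taylor's formula, wherever $s_1'(y)$ exists,

$$\varepsilon^{-2}wR_\beta(\varepsilon\mathbf h)\to\tfrac12\big[s_1'(y)(\mathbf h^T\boldsymbol\xi)^2+h_{p+1}^2\big].$$

From $s_2'(z)=s_1(z)+zs_1'(z)$, $Es_1(e)=0$ and $Es_2(e)=1$, we find that $J$ is symmetric and

$$E_0\big[s_1'(y)(\mathbf h^T\boldsymbol\xi)^2\big]+h_{p+1}^2=\mathbf h^TJ\mathbf h. \tag{11}$$

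As $s_1'\ge0$, the nonsingular matrix $J$ is positive definite. Moreover $E_0\mathbf q_1=\mathbf 0$, so $E_0R_1=K$. Fatou's lemma, (8) and A3 now give, in turn,

$$\begin{aligned}\tfrac12\mathbf h^TJ\mathbf h&\le\liminf\varepsilon^{-2}E_0[wR_\beta(\varepsilon\mathbf h)]\le\limsup\varepsilon^{-2}E_0[wR_\beta(\varepsilon\mathbf h)]\\&\le\lim\varepsilon^{-2}E_0R_1(\varepsilon\mathbf h)=\tfrac12\mathbf h^TJ\mathbf h.\end{aligned} \tag{12}$$

*Step 4: the minimizer.* Let $\Lambda_\varepsilon(\mathbf h)=\varepsilon^{-2}E_{H_\varepsilon}[wD_\beta(\varepsilon\mathbf h)]$ and $\mathbf q^0=\mathbf q(\mathbf x_0,y_0)$. The point mass contributes $\varepsilon^{-1}D_\beta(\varepsilon\mathbf h)$, evaluated at $(\mathbf x_0,y_0)$, and this tends to $-\mathbf h^T\mathbf q^0$. By (7), (10) and (12),

$$\Lambda_\varepsilon(\mathbf h)\to\tfrac12\mathbf h^TJ\mathbf h-\mathbf h^T\mathbf q^0.$$

The limit has the unique minimizer $\mathbf h^*=J^{-1}\mathbf q^0$. The functions $\Lambda_\varepsilon$ are convex and, by (8) and A3, eventually finite on any given ball. Finite convex functions that converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets (Rockafellar, 1970, Theorem 10.8).

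Thus, for any $\delta>0$ and all small $\varepsilon$, $\Lambda_\varepsilon$ is larger on the sphere $|\mathbf h-\mathbf h^*|=\delta$ than at its centre. By convexity, minimizers exist and all lie inside the sphere. In view of (9), the ATML-estimator satisfies $\mathbf v=\varepsilon\mathbf h^*+o(\varepsilon)$, and hence

$$\mathbf d=\mathbf v/(1-v_{p+1})=\varepsilon J^{-1}\mathbf q^0+o(\varepsilon).$$

The same expansion holds for maximum likelihood, since (9) and (10) are immediate when $w=\alpha=\beta=1$. Finally, at $\varepsilon=0$ we have $\alpha=1$ and $t=\infty$. Both estimators then minimize $K$, and so equal $(\mathbf 0,1)$ by A3 and convexity. This proves (2). ∎

**Proof of Proposition 1.** Keep the normalization and notation above. Regard $K$ as a convex function of $\mathbf v$ with values in $[0,\infty]$, and let $D^0$ be $D_1$ evaluated at $(\mathbf x_0,y_0)$. Put $\lambda=\varepsilon/(1-\varepsilon)$ and $\mathbf h=J^{-1}\mathbf q^0$. By hypothesis,

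$$m(\lambda)=\min_{\mathbf v}\,[K(\mathbf v)+\lambda D^0(\mathbf v)]$$

is attained at a point $\mathbf v_\lambda=\lambda\mathbf h+o(\lambda)$.

The function $m$ is concave, with supergradient $D^0(\mathbf v_\lambda)=-\lambda\mathbf h^TJ\mathbf h+o(\lambda)$. Also $m(0+)=0$, because $\lambda D^0(\mathbf v_\lambda)\le m(\lambda)\le0$. Integration gives $m(\lambda)=-\frac12\lambda^2\mathbf h^TJ\mathbf h+o(\lambda^2)$. As $K(\mathbf v_\lambda)=m(\lambda)-\lambda D^0(\mathbf v_\lambda)$, the convex functions $K_\lambda=\lambda^{-2}K(\lambda\,\cdot)$ satisfy

$$K_\lambda(\mathbf h_\lambda)\to\tfrac12\mathbf h^TJ\mathbf h\quad\text{for some }\mathbf h_\lambda\to\mathbf h. \tag{13}$$

By rescaling $\lambda$, (13) extends to positive multiples of $\mathbf h$.

Where $s_1(z)\ne0$, we have $\mathbf q(\mathbf x_0,z)=s_1(z)\,(\mathbf x_0,\ z-1/s_1(z))$. The function $z-1/s_1(z)$ takes every real value on each of the half-lines $\{s_1>0\}$ and $\{s_1<0\}$. So every vector with nonzero first component is a positive multiple of some $\mathbf q^0$, and (13) holds on a dense set.

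Every ball lies in the interior of a simplex with vertices in this set. By (13) and convexity, the nonnegative functions $K_\lambda$ are eventually uniformly bounded on each ball, and hence uniformly Lipschitz on each ball. They therefore converge to $\frac12\mathbf h^TJ\mathbf h$ on the dense set, and then uniformly on balls. Uniform convergence on the unit sphere gives A3. ∎

## References

Agostinelli C., Locatelli I., Marazzi A., Yohai V.J., 2017. Robust estimators of accelerated failure time regression with generalized log-gamma errors. *Computational Statistics and Data Analysis*, 107, 92-106. arXiv:1512.01473.

Burridge J., 1981. A note on maximum likelihood estimation for regression models using grouped data. *Journal of the Royal Statistical Society, Series B*, 43, 41-45.

Gervini D., Yohai V.J., 2002. A class of robust and fully efficient regression estimators. *The Annals of Statistics*, 30(2), 583-616.

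Hjort N.L., Pollard D., 1993. Asymptotics for minimisers of convex processes. Preprint, University of Oslo and Yale University. arXiv:1107.3806.

Locatelli I., Marazzi A., Yohai V.J., 2011. Robust accelerated failure time regression. *Computational Statistics and Data Analysis*, 55, 874-887.

Marazzi A., Yohai V.J., 2004. Adaptively truncated maximum likelihood regression with asymmetric errors. *Journal of Statistical Planning and Inference*, 122, 271-291. (Section and theorem numbers refer to the manuscript of November 2002.)

Olsen R.J., 1978. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, 46, 1211-1215.

Pratt J.W., 1981. Concavity of the log likelihood. *Journal of the American Statistical Association*, 76, 103-106.

Rockafellar R.T., 1970. Convex analysis. Princeton University Press, Princeton.
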